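\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cUb}{\mathcal{U}^{\mathcal{B}}}
\newcommand{\cUs}{\mathcal{U}^{\mathcal{S}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\LB}{\mathit{LB}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Observation}

\begin{document}

\title{Robust multi-stage combinatorial optimization under convex uncertainty and thresholds of random sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with combinatorial problems in which a solution is bought over arbitrarily many stages, while an adversary gradually reveals costs from a convex uncertainty set. Such a problem contains no randomness, yet its value is shown to be governed by independent random sampling. If the elements are offered one at a time, then under continuous budgeted uncertainty the robust value of every problem is determined, within a factor of~2, by a stochastic problem with independent costs. For a covering problem whose costs are restricted only by a total budget~$\Gamma$, the value is within a factor of~2 of $\Gamma p_c$, where $p_c$ is the critical probability at which a random set becomes feasible. A randomized polynomial time approximation scheme is constructed for this case. It works for every covering problem and needs only a feasibility test. For arbitrary convex uncertainty sets and arbitrary stages, the largest possible loss from not knowing the future is characterized within a factor of~2 for every covering problem. For spanning trees, selection and all other matroids of rank~$r$ this loss is $(1+o(1))\ln r$, and a policy attaining the bound can be computed efficiently.
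\end{abstract}

\section{Introduction}

Many planning tasks amount to buying a feasible subset of a finite set~$E$, such as a spanning tree, a path or an assignment, as cheaply as possible. When the costs are not known in advance, robust optimization describes them by a set~$\cU$ of scenarios and judges a decision by its worst case. If the purchases are spread over time, the later ones may react to the costs already observed. This is known as adjustable robustness~\cite{BTG04}.

Goerigk, Kasperski and Zieli\'nski~\cite{GKZ19} studied the case of two stages and a convex set~$\cU$. They proved that the basic selection and network problems become NP-hard. For the general problem they proposed to compare solutions with a lower bound $\LB$, the worst-case cost of a buyer who knows the scenario from the start. Their results show that $\LB$ is within a factor of~2 of the optimum for selection problems, and very far from it for shortest paths. This raises the question of which property of a problem determines the cost of not knowing the future. Further complexity results for two stages appear in~\cite{GLW21,GHW26}. Less is known about many stages, where the problem is a long alternation of minima and maxima. It can be attacked by quantified integer programming~\cite{GH21}, and under discrete budgeted uncertainty adjustable versions of many problems are complete for higher levels of the polynomial hierarchy~\cite{GLW22,GJOW26}. We are not aware of an earlier constant-factor approximation that covers a general class of such combinatorial problems with an unbounded number of stages.

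In this paper we answer the above question when the number of stages is unrestricted. The relevant property is the \emph{threshold} at which an independent random set becomes feasible. The simplest form of the result is as follows. Suppose that supersets of feasible sets are feasible, the elements are offered one by one, and the adversary may choose any nonnegative prices of total at most~$\Gamma$. Let $P(p)$ be the probability that a set containing each element independently with probability~$p$ is feasible. Then the optimal worst-case cost satisfies
$$\Gamma p\,(1-P(p))\;\leq\;\OPT\;\leq\;\Gamma p/P(p)\qquad\text{for every } p\in(0,1].$$
For example, buying a Hamiltonian cycle of the complete graph on $m$ nodes costs $(1+o(1))\Gamma\ln m/m$, and buying a path across a large square grid costs $(1/2+o(1))\Gamma$.

Two of our tools come from other areas. Paying for a move according to its effect on a winning probability is the idea behind the equivalence of Richman bidding games and random-turn games~\cite{LLPSU99,PSSW07}. In those games the money passes between the players. Here it is spent, so our model is closer to the \emph{poorman} games of~\cite{LLPSU99}, for which a random-turn description is known in the mean-payoff setting~\cite{AHI18}. The second tool is the expansion of Goldberg and Chen~\cite{GC18} for optimal stopping.

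The model is defined in Section~\ref{secform}, and Section~\ref{sechard} collects negative results that delimit what can be achieved. In Section~\ref{secsto} we relate the robust problem under continuous budgeted uncertainty to a stochastic one, which gives the inequalities above as a special case. In Section~\ref{secconv} we determine the worst ratio $\OPT/\LB$ over all convex uncertainty sets, within a factor of~2, for every covering problem. Section~\ref{secptas} contains the main algorithmic result, an approximation scheme for every sequential covering problem whose costs are restricted by one linear constraint. Sections~\ref{secmat} and~\ref{secnet} treat matroid and network problems, and the last section lists open questions.

\section{Problem formulation}
\label{secform}

Let $E$ be a set of $n$ elements and let $\cX$ be a nonempty family of nonempty subsets of~$E$. We identify sets with their characteristic vectors and write $[k]=\{1,\dots,k\}$. The deterministic problem~$\mathcal{P}$ asks for a cheapest member of~$\cX$. We call it a \emph{covering problem} if $\cX$ is closed under taking supersets. Two groups of examples will be used.
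\begin{enumerate}
\item In a \emph{matroid problem}, $\cX$ consists of the spanning sets of a matroid. This includes \textsc{Selection}, \textsc{Representatives Selection} (\textsc{RS}) and \textsc{Spanning Tree}. Requiring exactly a base, as in~\cite{GKZ19}, changes nothing below, because the buyer can skip every purchase that is spanned by the earlier ones.
\item In \textsc{Shortest Path}, \textsc{Assignment} and \textsc{Traveling Salesman}, $\cX$ consists of the edge sets that contain a path between given terminals, a perfect matching, or a Hamiltonian cycle. Unlike in~\cite{GKZ19}, an edge that has been bought may remain unused.
\end{enumerate}

There are $T$ stages. In stage~$t$ the elements of a given set $E_t\subseteq E$ are on sale, and $\bigcup_t E_t=E$. A pair $(t,e)$ with $e\in E_t$ is an \emph{offer}. We number the offers $1,\dots,N$ in the order of the stages. Let $\cF$ be the family of those sets of offers whose elements form a member of~$\cX$. An instance is \emph{sequential} if every stage consists of one offer.

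The costs of the offers form a scenario $\pmb{c}$ from a compact convex set $\cU\subset\Rset^N_+$. A \emph{policy} is a map $X:\cU\to\cF$ in which the decisions on the offers of stage~$t$ depend only on the costs of stages $1,\dots,t$. Writing $c(X)=\sum_{i\in X}c_i$, the \emph{robust multi-stage problem} is
$$\textsc{RMSt}:\quad \OPT=\inf_{X}\textsc{Eval}(X),\qquad \textsc{Eval}(X)=\sup_{\pmb{c}\in\cU}c(X(\pmb{c})).$$
The two-stage problem of~\cite{GKZ19} is the case $T=2$, $E_1=E_2=E$, in which all scenarios agree on the first stage.

Let $h(\pmb{y})=\max_{\pmb{c}\in\cU}\pmb{c}^T\pmb{y}$. This function is nondecreasing and positively homogeneous. A buyer who knows the scenario pays in the worst case
\begin{equation}
\label{eqlb}
\LB=\max_{\pmb{c}\in\cU}\min_{X\in\cF}c(X)=\min_{\pmb{y}\in\conv(\cF)}h(\pmb{y}),
\end{equation}
where the second equality is the minimax theorem. Clearly $\LB\leq\OPT$.

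Besides general convex sets, we consider
\begin{align*}
\cUb&=\{\underline{\pmb{c}}+\pmb{\delta}:\ \pmb{0}\leq\pmb{\delta}\leq\pmb{d},\ \pmb{a}^T\pmb{\delta}\leq1\},\\
\cUs&=\{\pmb{c}\geq\pmb{0}:\ \pmb{a}^T\pmb{c}\leq1\},
\end{align*}
where $\underline{c}_i\geq0$, $d_i\in[0,\infty]$ and $a_i>0$. The set $\cUb$ is the \emph{continuous budgeted uncertainty}. The choice $a_i=1/\Gamma$ gives the version in~\cite{GKZ19}, and $a_i=1/(\Gamma d_i)$ gives the version with relative deviations (see~\cite{GHW26}). The simplex $\cUs$ is the special case $\underline{\pmb{c}}=\pmb{0}$, $d_i=\infty$.

A \emph{state} is a pair $s=(i,S)$, where $S\subseteq[i]$ is the set accepted among the first $i$ offers. It is \emph{final} if $i=N$. Otherwise it has two successors, $s^+$ and $s^-$, obtained by accepting and by refusing the next offer. There are fewer than $2^{N+1}$ states.

Consider a sequential instance of a covering problem under $\cUs$. Let $v(s)$ be the optimal worst-case cost of completing the solution from state~$s$ when the adversary has budget~1 for the remaining offers. Then $v(s)=0$ exactly when $S\in\cF$, and we put $v(s)=\infty$ when no completion exists. A budget~$b$ multiplies a finite value by~$b$. Writing $v=v(s)$, $v^\pm=v(s^\pm)$, and $a$ for the coefficient of the next offer, we therefore have
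\begin{equation}
\label{eqrec}
v=\max_{0\leq x\leq1}\min\{x/a+(1-x)v^+,\ (1-x)v^-\},
\end{equation}
where a term containing an infinite $v^\pm$ is infinite. For $a=1$ the next lemma is the recursion of poorman games~\cite{LLPSU99}.

\begin{lem}
\label{lemrec}
In every nonfinal state $v^+\leq v\leq v^-$. If $q:=av<1$, then $v^-$ is finite and $v=qv^++(1-q)v^-$.
\end{lem}
\begin{proof}
The covering property gives $v^+\leq v^-$. Hence $x=0$ in~(\ref{eqrec}) gives $v\geq v^+$, and $v\leq v^-$ is immediate. Let $av<1$. Then $v^-$ is finite, since otherwise $x=1$ would give $v\geq1/a$. As $av^+<1$, the first term in~(\ref{eqrec}) increases with~$x$, while the second one does not. So the maximum is attained where the terms are equal. This yields $v=v^-/(1+a(v^--v^+))$, which is the claimed identity.
\end{proof}

\section{General hardness results}
\label{sechard}

Our approximation scheme will apply to sequential instances with one budget constraint. In this section we show that such instances are hard to solve exactly, and that neither of the two restrictions can be dropped.

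\begin{thm}
\label{thmsharp}
Computing $\OPT$ for sequential instances of \textsc{Shortest Path} under $\cUs$ is \#P-hard.
\end{thm}
\begin{proof}
Given a digraph $G$ with $m$ arcs and two nodes $u,w$, it is \#P-hard to compute the number $A$ of arc sets containing a path from $u$ to~$w$~\cite{V79}. Add a node $w'$ and ask for a path from $u$ to~$w'$. First offer the arcs of~$G$, each with coefficient $1/2$. Then offer $(w,w')$ with coefficient $\eta=2^{-m}/(2m)$, and finally $(u,w')$ with coefficient~1.

By~(\ref{eqrec}), a state after $m$ offers has value $1/(1+\eta)$ if its arcs contain a path from $u$ to~$w$, and value~1 otherwise. By Lemma~\ref{lemrec}, all earlier values lie between these two numbers, and each of them is an average of its successors with weight $q\in[(1-\eta)/2,1/2]$. Thus $\OPT=1-\pi\eta/(1+\eta)$, where $\pi$ is the probability of obtaining a path from $u$ to $w$ when each arc is accepted with the current probability~$q$. Coupling this process with fair coins gives $|\pi-A/2^m|\leq m\eta/2=2^{-m}/4$. So $\OPT$ determines~$A$.
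\end{proof}

The next result concerns the core problem $\cX=\{E\}$ of~\cite{GKZ19}. It is a special case of \textsc{Selection}, \textsc{RS}, \textsc{Spanning Tree} and \textsc{Shortest Path}.

\begin{thm}
\label{thmhard}
Let $\cX=\{E\}$ and $\cU=\{\pmb{c}\geq\pmb{0}: c(U_j)\leq1,\ j\in[K]\}$, where $U_1,\dots,U_K$ partition the offers and $K$ is part of the input. It is NP-hard to approximate $\OPT$ within any constant, even for sequential instances.
\end{thm}
\begin{proof}
For fixed $f\geq3$ and $\epsilon>0$, the size $C$ of a minimum vertex cover of an $f$-uniform hypergraph is NP-hard to approximate within $f-1-\epsilon$~\cite{DGKR05}. Let the hypergraph have vertex set $[K]$ and $m$ edges, and put $L=4m$. The set $E$ consists of $L^f$ copies of every edge. The group $U_j$ contains one offer for every copy of every edge containing~$j$, and the groups are presented one after another. It suffices to prove that $C/2\leq\OPT\leq C$. The upper bound follows by accepting all groups of a vertex cover.

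For the lower bound, fix a policy. The adversary marks some vertices and calls an edge \emph{open} if it has no marked vertex. It maintains the following invariant between the groups: an open edge with $k$ vertices still to be processed has at least $L^k$ unbought copies. In group $U_j$, for each such edge containing~$j$, it charges $L^{-k}$ for every unbought copy until $L^{k-1}$ of these copies have been refused. All other offers are free. As soon as the prices in $U_j$ add up to at least $3/4$, it marks~$j$ and makes the rest of the group free.

No price exceeds $1/4$, so the scenario belongs to~$\cU$. The refused prices in a group add up to at most $m/L=1/4$, so the policy pays at least $1/2$ for each marked vertex. If $j$ is not marked, then every open edge containing~$j$ has received its $L^{k-1}$ refusals, for otherwise the prices of its copies alone would add up to at least~1. So the invariant is preserved. At the end an open edge would have an unbought copy. Hence the marked vertices form a vertex cover.
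\end{proof}

\begin{obs}
\label{obsoracle}
Suppose that a covering problem is given by a membership oracle for~$\cX$. For $T=1$ and the set $\cUs$, approximating $\OPT$ within a factor less than $\sqrt{n}/2$ requires $2^{\Omega(\sqrt{n})}$ queries, even for randomized algorithms.
\end{obs}
\begin{proof}
Let $n=k^2$ and $\pmb{a}=\pmb{1}$. If $\cX$ consists of the sets of size at least $n/2$, then equal prices give $\OPT\geq1/2$. Now partition $E$ at random into $k$ blocks of size~$k$, and add to $\cX$ all sets containing a block. Then $\OPT\leq1/k$. A fixed query distinguishes the two families with probability at most $k2^{-k}$.
\end{proof}

\section{Stochastic formulation}
\label{secsto}

In this section the instance is sequential, $\cU=\cUb$, and $\cX$ need not have the covering property. For $\alpha>0$ put
$$p_i(\alpha)=\min\{1,\alpha a_i\},\qquad i\in[N].$$
Consider the following stochastic problem. The costs are independent, and offer~$i$ costs $\underline{c}_i$ with probability $p_i(\alpha)$ and $\underline{c}_i+d_i$ otherwise. As before, the buyer decides on each offer after seeing its cost. An offer of infinite cost cannot be accepted, and the final set $X$ is allowed to be infeasible. Define
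$$\Pi(\alpha)=\max\ \bigl(\Pr[X\in\cF]-\Ex[c(X)]/\alpha\bigr),$$
where the maximum is over all such decision rules. Refusing everything shows that $\Pi(\alpha)\in[0,1]$.

\begin{thm}
\label{thmsto}
For every sequential instance under $\cUb$ and every $\alpha>0$,
$$\alpha\,(1-\Pi(\alpha))\leq\OPT\leq\alpha/\Pi(\alpha).$$
In particular, if $\OPT>0$, then there is $\alpha^*$ with $\Pi(\alpha^*)=1/2$, and $\alpha^*/2\leq\OPT\leq2\alpha^*$.
\end{thm}
\begin{proof}
Let $W(s)\in[0,1]$ be the optimal value of the stochastic problem started in state~$s$, counting only future costs. It equals $\Pi=\Pi(\alpha)$ in the initial state, and in a final state it is the indicator of feasibility. For a state $s$ whose next offer is~$i$, let
$$\phi_s(\delta)=\max\{W(s^+)-(\underline{c}_i+\delta)/\alpha,\ W(s^-)\}\geq0.$$
We claim that
\begin{equation}
\label{eqlag}
W(s)=p_i(\alpha)\phi_s(0)+(1-p_i(\alpha))\phi_s(d_i)=\min_{0\leq\delta\leq d_i}\bigl(\phi_s(\delta)+a_i\delta\bigr).
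\end{equation}
The first equality is the dynamic programming equation. For the second, let $\delta^*=\alpha(\phi_s(0)-\phi_s(d_i))$. The function $\phi_s$ has slope $-1/\alpha$ on $[0,\delta^*]$ and is constant on $[\delta^*,d_i]$. If $\alpha a_i\geq1$, the minimum is attained at~0, and $p_i(\alpha)=1$. Otherwise it is attained at $\delta^*$ and equals $\phi_s(d_i)+\alpha a_i(\phi_s(0)-\phi_s(d_i))$. This proves~(\ref{eqlag}).

For the upper bound, assume that $\Pi>0$ and fix $\lambda\in(0,\Pi)$. On seeing the deviation~$\delta_i$, the policy takes the decision that attains the maximum in $\phi_s(\lambda\delta_i)$. Let $x_i\in\{0,1\}$ be this decision and $s'$ the new state. By~(\ref{eqlag}),
$$W(s')-x_i(\underline{c}_i+\lambda\delta_i)/\alpha=\phi_s(\lambda\delta_i)\geq W(s)-\lambda a_i\delta_i.$$
Summing over the offers and using $\pmb{a}^T\pmb{\delta}\leq1$, we get
$$\mathbf{1}[X\in\cF]-\frac{1}{\alpha}\sum_{i\in X}(\underline{c}_i+\lambda\delta_i)\geq\Pi-\lambda>0.$$
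Hence $X\in\cF$ in every scenario, and $c(X)<\alpha/\lambda$ because $\lambda<1$. Now let $\lambda$ tend to~$\Pi$.

For the lower bound, fix a policy. Denote by $z$ the amount it has paid so far and by $u=\sum_j a_j\delta_j$ the budget used so far. As long as $z<\alpha(1-\Pi)$, the adversary chooses for $\delta_i$ a minimizer in~(\ref{eqlag}). Afterwards it chooses $\delta_i=0$. In a step of the first kind, either decision satisfies
$$W(s')-x_i(\underline{c}_i+\delta_i)/\alpha\leq\phi_s(\delta_i)=W(s)-a_i\delta_i.$$
So initially and after each such step
\begin{equation}
\label{eqinv}
W(s)+u\leq\Pi+z/\alpha.
\end{equation}
Since $\phi_s\geq0$, we also have $a_i\delta_i\leq W(s)$. Hence $u+a_i\delta_i\leq\Pi+z/\alpha<1$ before each such step, and the budget is never exceeded. The scenario thus belongs to $\cUb$, and the policy must end in a state with $W=1$. If it paid less than $\alpha(1-\Pi)$ in total, this would contradict~(\ref{eqinv}).

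Finally, $\Pi$ is continuous, as a maximum of finitely many continuous functions. If $\OPT>0$, the two bounds give $1-\OPT/\alpha\leq\Pi(\alpha)\leq\alpha/\OPT$, so $\Pi$ takes the value $1/2$.
\end{proof}

For $\pmb{p}\in[0,1]^N$, let $R(\pmb{p})$ contain each offer~$i$ independently with probability~$p_i$, and put $P(\pmb{p})=\Pr[R(\pmb{p})\in\cF]$. We write $P(p)$ when all coordinates are equal to~$p$. The \emph{critical probability} $p_c$ of a covering instance is defined by $P(p_c)=1/2$.

\begin{cor}
\label{corthr}
For every sequential instance of a covering problem under $\cUs$ and every $\alpha>0$,
$$\alpha\,\bigl(1-P(\pmb{p}(\alpha))\bigr)\leq\OPT\leq\alpha/P(\pmb{p}(\alpha)).$$
If $a_i=1/\Gamma$ for all~$i$, then $\Gamma p_c/2\leq\OPT\leq2\Gamma p_c$. If, moreover, a sequence of such instances has a sharp threshold, that is, $P((1-\epsilon)p_c)\to0$ and $P(\min\{1,(1+\epsilon)p_c\})\to1$ for every $\epsilon\in(0,1)$, then $\OPT=(1+o(1))\Gamma p_c$.
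\end{cor}
\begin{proof}
In the stochastic problem every offer is either free or unavailable, and it is optimal to accept all free offers. So $\Pi(\alpha)=P(\pmb{p}(\alpha))$. For the other claims take $\alpha=\Gamma p_c$ and $\alpha=(1\pm\epsilon)\Gamma p_c$.
\end{proof}

These bounds do not depend on the order of the offers. Theorem~\ref{thmsto} also extends to $K$ budget constraints $\pmb{a}_j^T\pmb{\delta}\leq1$, where the vectors $\pmb{a}_j\geq\pmb{0}$ have a positive sum, at the expense of a factor~$K$. Replace the constraints by their average. This enlarges the uncertainty set, and a policy for the original set can be run on the larger one by showing it the deviations $\pmb{\delta}/K$.

\section{General convex uncertainty}
\label{secconv}

From now on $\mathcal{P}$ is a covering problem. In this section the stages and the convex set $\cU$ are arbitrary. Let $\rho(\cX)$ be the smallest number such that $\OPT\leq\rho(\cX)\cdot\LB$ in all instances built on~$\cX$. It is the largest factor that a buyer can lose by not knowing the future.

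We first show how to turn independent sampling, which succeeds only with some probability, into a policy that succeeds in every scenario. Fix $\pmb{p}\in[0,1]^N$. For a state $s=(i,S)$ let
$$P_s=\Pr\bigl[S\cup(R(\pmb{p})\setminus[i])\in\cF\bigr].$$

\begin{lem}
\label{lemround}
Let $\eta\geq0$ and suppose that $|\tilde{P}_s-P_s|\leq\eta/(2N)$ for all states~$s$. Let $\Lambda>0$ satisfy $\Lambda(P(\pmb{p})-\eta)>h(\pmb{p})$. Accept the next offer~$i$ in state~$s$ if and only if
$$c_i\leq\Lambda(\tilde{P}_{s^+}-\tilde{P}_{s^-}).$$
In every scenario this rule produces a feasible solution of cost less than~$\Lambda$. In particular, $\OPT\leq h(\pmb{p})/P(\pmb{p})$ whenever $P(\pmb{p})>0$.
\end{lem}
\begin{proof}
Let $x_i$ be the decision and $s'$ the new state. Since $P_s=p_iP_{s^+}+(1-p_i)P_{s^-}$, we have $P_{s'}-P_s=(x_i-p_i)(P_{s^+}-P_{s^-})$. The rule ensures that $(x_i-p_i)\bigl(\Lambda(\tilde{P}_{s^+}-\tilde{P}_{s^-})-c_i\bigr)\geq0$. Therefore
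$$\Lambda(P_{s'}-P_s)\geq(x_i-p_i)c_i-\Lambda\eta/N.$$
Summing over the offers gives
$$0\leq c(X)\leq\Lambda\,\mathbf{1}[X\in\cF]-\Lambda(P(\pmb{p})-\eta)+h(\pmb{p})<\Lambda\,\mathbf{1}[X\in\cF].\qedhere$$
\end{proof}

The numbers $\tilde{P}_s$ are easy to obtain. Draw $O(N^3/\eta^2)$ independent copies of $R(\pmb{p})$ once, and let $\tilde{P}_s$ be the fraction of them that complete~$s$. By Hoeffding's inequality and a union bound over the states, all estimates are accurate with probability at least $1-2^{-N}$. The resulting policy is deterministic and uses only membership tests for~$\cX$.

For $\pmb{y}\in\conv(\cX)$, let $Q(\alpha,\pmb{y})$ be the probability that a set containing each element~$e$ independently with probability $1-\exp(-\alpha y_e)$ belongs to~$\cX$. Put
$$Q(\alpha)=\min_{\pmb{y}\in\conv(\cX)}Q(\alpha,\pmb{y}).$$
This function is nondecreasing and $Q(0)=0$. By compactness it is continuous, positive for $\alpha>0$, and tends to~1. The \emph{threshold} $\theta(\cX)$ is the smallest $\alpha$ with $Q(\alpha)=1/2$. Its definition involves no costs, stages or scenarios.

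\begin{thm}
\label{thmgap}
For every covering problem and every $\alpha>0$,
$$\alpha\,(1-Q(\alpha))\leq\rho(\cX)\leq\alpha/Q(\alpha).$$
In particular, $\theta(\cX)/2\leq\rho(\cX)\leq2\theta(\cX)$. The lower bound holds already for sequential instances under~$\cUs$.
\end{thm}
\begin{proof}
Given an instance, take $\pmb{y}\in\conv(\cF)$ with $h(\pmb{y})=\LB$, and let $p_i=\min\{1,\alpha y_i\}$. Then $h(\pmb{p})\leq\alpha\LB$. Let $\bar{y}_e$ be the sum of $y_i$ over the offers of element~$e$. The vector $\bar{\pmb{y}}$ dominates a point of $\conv(\cX)$. Since $1-p_i\leq\exp(-\alpha y_i)$, the set $R(\pmb{p})$ contains an offer of~$e$ with probability at least $1-\exp(-\alpha\bar{y}_e)$, independently for different~$e$. Hence $P(\pmb{p})\geq Q(\alpha)$, and Lemma~\ref{lemround} gives the upper bound.

For the lower bound, take $\pmb{y}\in\conv(\cX)$ with positive coordinates. Such points are dense in $\conv(\cX)$, because $E\in\cX$. Build a sequential instance under $\cUs$ in which each element $e$ is offered $m$ times, each time with coefficient $y_e/m$. Choose $j\in[m]$ uniformly and take the $j$th offers of the elements of a random member of $\cX$ with mean~$\pmb{y}$. This shows that $\pmb{a}\in\conv(\cF)$, so $\LB\leq h(\pmb{a})=1$ by~(\ref{eqlb}). As $m\to\infty$, we have $(1-\alpha y_e/m)^m\to\exp(-\alpha y_e)$, and hence $P(\pmb{p}(\alpha))\to Q(\alpha,\pmb{y})$. Corollary~\ref{corthr} now gives $\rho(\cX)\geq\alpha(1-Q(\alpha,\pmb{y}))$, and the claim follows by continuity in~$\pmb{y}$.
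\end{proof}

\begin{cor}
\label{coralg}
Let $\mathcal{P}$ be polynomially solvable and let $\cU$ be a polytope given by inequalities or by vertices. Given $\epsilon\in(0,1]$ and numbers $\alpha,\beta$ with $Q(\alpha)\geq\beta\geq1/2$, a polynomial time policy with $\textsc{Eval}(X)\leq(1+\epsilon)(\alpha/\beta)\LB$ can be found in randomized time polynomial in the input size and $1/\epsilon$.
\end{cor}
\begin{proof}
An algorithm for $\mathcal{P}$ provides membership tests for $\cX$ and linear optimization over $\conv(\cF)$. So a minimizer $\pmb{y}$ in~(\ref{eqlb}) can be found by the ellipsoid method~\cite{GLS88}. If $\LB=0$, accept all offers with $y_i>0$. Otherwise apply Lemma~\ref{lemround} with $p_i=\min\{1,\alpha y_i\}$, $\eta=\epsilon/8$ and $\Lambda=(1+\epsilon)(\alpha/\beta)\LB$.
\end{proof}

The set $\cU$ is used only to find~$\pmb{y}$ and $h(\pmb{y})$. Hence the same method applies to ellipsoids, and to any other convex set for which~(\ref{eqlb}) can be solved approximately.

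\section{Computing approximate solutions}
\label{secptas}

Corollary~\ref{corthr} locates the optimum up to a constant factor. In this section we reduce this factor to $1+\epsilon$, without assuming that the threshold is sharp. Together with Observation~\ref{obsoracle}, this shows that a problem with $N$ stages can be much easier than the same problem with one stage.

\begin{thm}
\label{thmptas}
For every fixed $\epsilon\in(0,1]$ there is a randomized polynomial time algorithm with the following property. Given a sequential instance of a covering problem under $\cUs$ and a membership oracle for~$\cX$, it returns a number $z$ and a deterministic polynomial time decision rule~$X$. With probability at least $1-2^{-N}$, the rule is a policy and
$$\OPT\leq\textsc{Eval}(X)\leq z\leq(1+\epsilon)\OPT.$$
\end{thm}

We start from a crude bound on $v(s)$ for all states and improve it a constant number of times. A \emph{certified bound of ratio $\kappa$} consists of a function $V\leq\kappa v$ on the states and a decision rule, both computable in polynomial time. Started in any state $s$ with $V(s)<\infty$, and told the remaining budget $b\geq0$ of the adversary, the rule must complete a feasible solution at cost at most $bV(s)$. In particular $V\geq v$.

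The \emph{$\alpha$-walk} moves from a state $s$ with next offer~$i$ to $s^+$ with probability $p=p_i(\alpha)$, and to $s^-$ otherwise. A successor is \emph{possible} if it has positive probability. For a nonnegative function $g$ on the states put
$$\mathsf{E}_\alpha g(s)=pg(s^+)+(1-p)g(s^-),$$
where the second term is omitted if $p=1$.

\subsection{Two auxiliary lemmas}

\begin{lem}
\label{lemstep}
Let $\max\{\alpha,\mathsf{E}_\alpha g(s)\}\leq z<\infty$. Suppose that the adversary has budget $b$ in state~$s$ and asks the price $c_i$, which leaves $b'=b-a_ic_i\geq0$. Then there is a decision $x_i$ leading to a possible successor $s'$ with $x_ic_i+b'g(s')\leq bz$.
\end{lem}
\begin{proof}
If the decision is drawn as in the $\alpha$-walk, the left-hand side has expectation
$pc_i+b'\,\mathsf{E}_\alpha g(s)\leq\alpha a_ic_i+b'z\leq bz$.
\end{proof}

The algorithm estimates expectations by sampling, nested to a constant depth. We use the following convention. All random bits are drawn in advance. Different levels of nesting use independent bits, and within a level the same bits are used for all states and all starting points of the walk. Once the lower levels are fixed, a level estimates at most exponentially many expectations of fixed bounded functions. By Hoeffding's inequality, polynomially many samples make all these estimates simultaneously accurate, to any inverse polynomial fraction of their range, except with exponentially small probability. We assume from now on that this event occurs.

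The next lemma is the expansion of Goldberg and Chen~\cite{GC18}. We include a proof, because we need inequalities that hold in every state.

\begin{lem}
\label{lemstop}
Fix $\eta>0$. Let $s_0,s_1,\dots,s_\ell$ be the $\alpha$-walk from $s_0$ to a final state, and let $Z$ be a polynomial time computable function with values in $[0,1]$ on the states that it can visit. There is a polynomial time computable function $g$ on these states such that $g\geq Z$, $g\geq\mathsf{E}_\alpha g$ in nonfinal states, and
$$g(s_0)\leq\max_\tau\Ex Z(s_\tau)+\eta,$$
where $\tau$ ranges over the stopping times of the walk.
\end{lem}
\begin{proof}
A state determines the walk leading to it. So we can define $D_1=1-Z$ and
$$m_j=\min_{0\leq t\leq\ell}D_j(s_t),\qquad D_{j+1}(s_t)=D_j(s_t)-\Ex[m_j\mid s_t].$$
By induction $0\leq D_{j+1}\leq D_j$, and hence $m_1\geq m_2\geq\dots\geq0$. Let $k=\lceil2/\eta\rceil$ and
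$$M(s_t)=Z(s_t)+D_{k+1}(s_t)=1-\sum_{j=1}^k\Ex[m_j\mid s_t].$$
Then $M\geq Z$ and $M(s_t)$ is a martingale. In the final state $D_{j+1}(s_\ell)=D_j(s_\ell)-m_j$. Thus $m_1+\dots+m_{k+1}\leq1$, and $m_{k+1}\leq\eta/2$ on every walk. So the first $t$ with $D_{k+1}(s_t)\leq\eta/2$ is a well-defined stopping time~$\tau$, and
$$M(s_0)=\Ex M(s_\tau)\leq\Ex Z(s_\tau)+\eta/2.$$

To estimate $D_{j+1}$ in a state, we sample continuations of the walk and evaluate the estimate of $D_j$ along them. If that estimate has error at most $e_j$ and the sampling error is at most~$e$, then $e_{j+1}\leq2e_j+e$. As $k$ is a constant, we obtain in polynomial time a function $\tilde{M}$ with $|\tilde{M}-M|\leq\xi:=\eta/(4N+4)$. Put $g(s_t)=\tilde{M}(s_t)+(2(\ell-t)+1)\xi$. Then
$$M(s_t)+2(\ell-t)\xi\leq g(s_t)\leq M(s_t)+2(\ell-t+1)\xi,$$
which gives all three properties.
\end{proof}

\subsection{Improving a certified bound}

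Consider a walk whose rate $\alpha$ is slightly above the current value~$v$. By Lemma~\ref{lemrec}, the value then drifts downwards in proportion to how much it moves. It has to move, since it ends at $0$ or~$\infty$. The next lemma converts this drift into a better bound.

\begin{lem}
\label{lemimpr}
Let $\zeta=\epsilon/6$. From a certified bound of ratio $\kappa\geq1+\epsilon$ one can construct a certified bound of ratio $(1-\zeta^2/5)\kappa$.
\end{lem}
\begin{proof}
Let $V$ be the given bound. We leave it unchanged where it is $0$ or $\infty$, since it equals $v$ there. Fix any other state~$s_0$. Choose the unit of cost so that $V(s_0)=\kappa$, and rescale $\pmb{a}$ accordingly. Then $v_0:=v(s_0)\geq1$. Put
$$\alpha=1+3\zeta$$
and consider the $\alpha$-walk $s_0,s_1,\dots$.

\emph{Construction.} Call a state \emph{halting} if $V\leq\alpha$ in it, or if it has a possible successor with $V>\kappa\alpha$. Let $\sigma$ be the time of the first halting state. Up to and including this time we have $V(s_t)\leq\kappa\alpha$. A final state with finite $V$ has $V=0$, so $\sigma$ is well defined. Let
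$$H(s)=\min\bigl\{V(s),\ \max\{\alpha,\mathsf{E}_\alpha V(s)\}\bigr\},$$
with $H=V$ in final states, and define
$$Z(s_t)=\begin{cases}\alpha&\text{if }t<\sigma,\\ H(s_\sigma)&\text{if }t\geq\sigma.\end{cases}$$
Apply Lemma~\ref{lemstop} to $Z/(\kappa\alpha)$ with $\eta=\zeta^2/18$. As $\alpha\leq3/2$, after scaling back we get a function $g$ with $g\geq Z$, $g\geq\mathsf{E}_\alpha g$ and
\begin{equation}
\label{eqg}
g(s_0)\leq\max_\tau\Ex Z(s_\tau)+\kappa\zeta^2/12.
\end{equation}
The new bound is $V'(s_0)=\min\{V(s_0),g(s_0)\}$.

\emph{The decision rule.} If $V'(s_0)=V(s_0)$, we use the old rule. Otherwise we proceed as follows. Before the first halting state we have $g(s)\geq\max\{\alpha,\mathsf{E}_\alpha g(s)\}$. By Lemma~\ref{lemstep} we can move to possible successors so that the amount paid plus $b\,g(s)$ never increases, where $b$ is the current budget. In the first halting state $g(s)\geq H(s)$, and we can finish at cost at most $bH(s)$. Indeed, if $H(s)=V(s)$, we switch to the old rule at once. If not, we first make one move by Lemma~\ref{lemstep} applied to~$V$, and then switch. So the rule attains the bound $V'(s_0)$.

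\emph{The ratio.} If $v_0\geq1+\zeta$, then $V'(s_0)\leq\kappa v_0/(1+\zeta)$ and we are done. Assume that $1\leq v_0<1+\zeta$, and let $I=[1-\zeta,1+2\zeta]$.

Consider a nonfinal state $s$ with $v=v(s)\leq\alpha$. Let $p$ be the probability of accepting the next offer, and $v'$ the value after one step. If $p=1$, then $v'=v^+\leq v$. If $p<1$, then Lemma~\ref{lemrec} applies with $q=pv/\alpha\leq p$. Writing $\Delta=v^--v^+$, we get
\begin{equation}
\label{eqdrift}
v-\Ex v'=(1-v/\alpha)\,p\Delta,\qquad \Ex|v'-v|\leq2p\Delta,\qquad v^--v=q\Delta\leq p\Delta.
\end{equation}
In both cases $\Ex v'\leq v$. It follows that $Y_t=\min\{v(s_t),\alpha\}$ is a supermartingale. If $v\in I$, then $1-v/\alpha\geq\zeta/\alpha\geq2\zeta/3$, and so in both cases
\begin{equation}
\label{eqmove}
v-\Ex v'\geq\frac{\zeta}{3}\,\Ex|v'-v|.
\end{equation}

Next we compare $Z$ with~$Y$. For $t\leq\sigma$ we have
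\begin{equation}
\label{eqzy}
Z(s_t)\leq V(s_t)\leq\kappa Y_t.
\end{equation}
If in addition $v=v(s_t)\in I$, then $Y_t=v$, and we claim that
\begin{equation}
\label{eqgain}
Z(s_t)\leq\kappa(Y_t-\zeta^2/3).
\end{equation}
Since $\zeta\leq1/6$, the right-hand side is at least $(1+6\zeta)(1-\zeta-\zeta^2/3)\geq\alpha$. This settles the case $Z(s_t)\leq\alpha$. Otherwise $t=\sigma$ and some possible successor has $V>\kappa\alpha$, so its value exceeds $\alpha\geq v+\zeta$. This successor must be $s_t^-$, and hence $p<1$. By~(\ref{eqdrift}) we get $p\Delta\geq\zeta$ and $\Ex v'\leq v-2\zeta^2/3$. Now $Z(s_t)\leq\max\{\alpha,\kappa\,\Ex v'\}$ proves~(\ref{eqgain}).

Let $\tau$ be any stopping time. As $Z$ is constant from time $\sigma$ on, we may assume that $\tau\leq\sigma$. Let $\omega$ be the first time with $v(s_t)\notin I$. By~(\ref{eqzy}) and~(\ref{eqgain}),
$$\Ex Z(s_\tau)\leq\kappa\Bigl(\Ex Y_\tau-\frac{\zeta^2}{3}\Pr[\tau<\omega]\Bigr).$$
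Put $\tau'=\min\{\tau,\omega\}$. We use optional stopping, then sum~(\ref{eqmove}) over the steps before $\tau'$, and finally use $|v(s_\omega)-v_0|\geq\zeta$. This gives
$$\Ex Y_\tau\leq\Ex Y_{\tau'}\leq\Ex v(s_{\tau'})\leq v_0-\frac{\zeta}{3}\,\Ex|v(s_{\tau'})-v_0|\leq v_0-\frac{\zeta^2}{3}\Pr[\omega\leq\tau].$$
Hence $\Ex Z(s_\tau)\leq\kappa(v_0-\zeta^2/3)$. By~(\ref{eqg}) and $v_0<7/6$ we conclude that
$$V'(s_0)\leq\kappa(v_0-\zeta^2/4)\leq(1-\zeta^2/5)\kappa v_0.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmptas}]
We first construct a certified bound of ratio~14. The states with $v=0$ or $v=\infty$ are recognized by membership tests, and we put $V=v$ in them. Consider the rates $\alpha_j=2^j/(4\sum_ia_i)$, $j=0,1,\dots$, up to the first one with $\pmb{p}(\alpha_j)=\pmb{1}$. Their number is polynomial in the input size. For each of them estimate the probabilities $P_s$ as in Lemma~\ref{lemround}, with $\eta=1/10$.

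Let $0<v(s)<\infty$. Then $P_s\leq1/4$ at the first rate and $P_s=1$ at the last one. Let $\alpha$ be the smallest rate with $\tilde{P}_s\geq1/2$. We have $P_s\geq0.45$ at rate $\alpha$, and $P_s\leq0.55$ at rate $\alpha/2$. Put $V(s)=3\alpha$. Corollary~\ref{corthr}, applied to the remaining offers, gives $v(s)\geq0.45\,\alpha/2$, so $V(s)\leq14v(s)$. If the remaining budget is $b>0$, then $h(\pmb{p}(\alpha))\leq\alpha b$ for the remaining instance, and Lemma~\ref{lemround} with $\Lambda=3\alpha b$ provides the decision rule. If $b=0$, we accept everything.

Now apply Lemma~\ref{lemimpr} until the ratio is at most $1+\epsilon$, and return the bound and the rule for the initial state. This takes $O(\epsilon^{-2})$ rounds, each adding $O(\epsilon^{-2})$ levels of nested sampling. Each level makes polynomially many calls to the levels below it. So the running time is a polynomial of degree $O(\epsilon^{-4})$.
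\end{proof}

\section{Robust multi-stage selection and spanning tree problems}
\label{secmat}

For matroid problems the loss from not knowing the future depends, asymptotically, only on the rank.

\begin{thm}
\label{thmmat}
For every matroid problem of rank $r\geq8$ we have $\rho(\cX)=\ln r+O(\ln\ln r)$, with an absolute implied constant. For any number of stages and any polytope $\cU$ given by inequalities or vertices, a policy of cost at most $(\ln r+O(\ln\ln r))\LB$ can be found in randomized polynomial time, given an independence oracle.
\end{thm}
\begin{proof}
Fix $\pmb{y}\in\conv(\cX)$ and let each element $e$ arrive at an independent exponential time of rate~$y_e$. Then $Q(\alpha,\pmb{y})$ is the probability that the elements present at time $\alpha$ span the matroid. Suppose that the elements present have rank $r-j$. Every spanning set has at least $j$ elements outside their span, so these elements have total rate at least~$j$. Hence the expected rank deficiency $D(\alpha)$ satisfies $D'(\alpha)\leq-D(\alpha)$, and $1-Q(\alpha,\pmb{y})\leq D(\alpha)\leq re^{-\alpha}$. Taking for $\pmb{y}$ a base gives a bound in the other direction, so
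$$1-re^{-\alpha}\leq Q(\alpha)\leq(1-e^{-\alpha})^r\leq\exp(-re^{-\alpha}).$$
Thus $Q(\ln r+\ln\ln r)\geq1-1/\ln r\geq1/2$ and $Q(\ln r-\ln\ln r)\leq1/r$. The claims follow from Theorem~\ref{thmgap} and from Corollary~\ref{coralg} with $\epsilon=1/\ln r$.
\end{proof}

By Theorem~\ref{thmhard}, no polynomial time algorithm approximates the optimal value of these problems within a constant, unless $\mathrm{P}=\mathrm{NP}$.

\section{Robust multi-stage network problems}
\label{secnet}

For paths the loss can be almost linear. The network below has the same shape as the integrality gap example in~\cite{GKZ19}, with longer paths.

\begin{obs}
\label{obspath}
There are networks with $n$ arcs for which \textsc{Shortest Path} has $\rho(\cX)=\Omega(n/\log n)$.
\end{obs}
\begin{proof}
Join the terminals by $k$ disjoint paths of $\ell=\lceil\log_2(2k)\rceil$ arcs. Take $y_e=1/k$ and $\alpha=k/2$. Each arc is present with probability at most $1/2$, so $Q(\alpha)\leq k2^{-\ell}\leq1/2$. Theorem~\ref{thmgap} gives $\rho(\cX)\geq k/4$.
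\end{proof}

Corollary~\ref{corthr} turns every sharp threshold theorem into the asymptotic solution of a robust problem. The first three properties in the next statement have a sharp threshold at $\ln m/m$~\cite{B01}. The last one has a sharp threshold at $1/2$, the critical probability of bond percolation on the square lattice~\cite{G99}.

\begin{cor}
Suppose that the edges are offered once each, one at a time and in any order, and that $\cU=\{\pmb{c}\geq\pmb{0}:\|\pmb{c}\|_1\leq\Gamma\}$. For \textsc{Spanning Tree} in $K_m$, \textsc{Traveling Salesman} in $K_m$ and \textsc{Assignment} in $K_{m,m}$ we have $\OPT=(1+o(1))\Gamma\ln m/m$. For a path between the left and the right side of the $m\times m$ grid we have $\OPT=(1/2+o(1))\Gamma$.
\end{cor}

In all four cases a buyer who knows the scenario pays only $\Theta(\Gamma/m)$.

\section{Conclusions and open problems}

We have shown that robust multi-stage problems under convex uncertainty are closely tied to thresholds of independent random sets, and that this connection yields algorithms whose guarantees do not depend on the number of stages. Table~\ref{tabres} lists the results for covering problems. For sequential instances under $\cUb$, Theorem~\ref{thmsto} applies to every family~$\cX$.

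\begin{table}[ht]
\centering
\footnotesize
\caption{Results for robust multi-stage covering problems. The algorithms are randomized, and $r$ is the rank of the matroid.}\label{tabres}
\begin{tabular}{l|ll}
$\mathcal{P}$ & $\cUs$, sequential & convex $\cU$, any stages\\ \hline
any covering problem & PTAS & $\theta/2\leq\rho\leq2\theta$\\
 & $\Gamma p_c/2\leq\OPT\leq2\Gamma p_c$ if $a_i=1/\Gamma$ & \\ \hline
\textsc{Selection}, \textsc{RS}, & PTAS & $\rho=(1+o(1))\ln r$\\
\textsc{Spanning Tree} & & appr. within $(1+o(1))\ln r$ for polytopes\\
 & & not appr. within a constant\\ \hline
\textsc{Shortest Path} & PTAS, \#P-hard & $\rho=\Omega(n/\log n)$ in some networks\\
 & & not appr. within a constant
\end{tabular}
\end{table}

Several questions remain. The degree of the polynomial in Theorem~\ref{thmptas} grows with $1/\epsilon$, and we do not know whether a fully polynomial scheme exists. The scheme does not allow nominal costs, and in the same generality it cannot, since the problem then contains~$\mathcal{P}$ itself. For \textsc{Spanning Tree} under $\cUb$ a constant-factor approximation may still exist, and Theorem~\ref{thmsto} reduces the sequential case to a question about independent random costs. It is also open whether $\ln r$ is the best ratio achievable in polynomial time for matroids. Finally, the lower bound of Theorem~\ref{thmgap} uses many stages, and a similar characterization for each fixed~$T$ would be of interest.

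\end{document}
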